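# Sharp stability radii for regularized integer multi-criteria optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unstable integer multi-criteria problem can be regularized by a small change of its input data. We determine how much stability a change of size $\delta$ can buy. Consider a linear problem with $n$ binary variables, $L$ criteria with coefficients in $[-1,1]$, and an arbitrary feasible set. Within distance $\delta$ there is always a problem whose entire Pareto set is unaffected by further data errors of order $\delta^3/(Ln^6)$. It is obtained by a simple randomized construction based on a perturbed ordering cone, which also applies to bounded integer variables. Up to factors polynomial in $n$, the best exponent of $\delta$ is $1$, $2$ and $5/2$ for one, two and three criteria, and is $3$ for every $L\ge4$. Independent uniform noise cannot guarantee an exponent below $L$. For compact mixed 0–1 problems, with stability referring to the integer parts of the efficient solutions, the best exponent is $L$.

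*AMS classification:* 90C29; 90C31; 90C10; 90C11

*Keywords:* Perturbed cones; Stability radius; Regularization; Multi-criteria optimization

## 1. Notation

Vectors, matrices and sets of vectors are printed in bold. The matrix $\mathbf C\in\mathbb R^{L\times n}$ has rows $\mathbf c_j$, the matrix $\mathbf A\in\mathbb R^{m\times n}$ has rows $\mathbf a_i$, and $d=L-1$. We write $\mathbf e$ for a column of ones and $\mathbf e_j$ for a unit vector. Thus, for a row $\mathbf u$, the matrix $\mathbf C+\mathbf{eu}$ has rows $\mathbf c_j+\mathbf u$.

The norm $\|\cdot\|$ is the largest absolute value of an entry, and $\min\mathbf v$ is the smallest coordinate of $\mathbf v$. Inequalities and $\lfloor\cdot\rfloor$ act entrywise. A minimum over an empty set is $+\infty$. Logarithms are to base 2, and $H$ denotes Shannon entropy.

## 2. Introduction

This paper concerns uncertainty in the data $P=(\mathbf C,\mathbf A,\mathbf b)$ of the problem

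$$\max\{\mathbf{Cx}:\mathbf x\in\mathbf X\},\qquad \mathbf X=\mathbf D\cap\{\mathbf x:\mathbf{Ax}\le\mathbf b\}.\tag{1}$$

The set $\mathbf D$ carries the integrality requirements and any other conditions that are known exactly. The nominal criteria are scaled so that $\|\mathbf C\|\le1$.

Kozeratska, Forbes, Goebel and Kresta [7] studied perturbations of the ordering cone $\{\mathbf x:\mathbf{Cx}\ge\mathbf0\}$ in which one positive combination of the criteria is added to every criterion. They proposed these cones as a basis for regularizing problems with integer variables and for estimating stability radii. Their applications concern continuous problems, where they discuss the density of data for which solvability or unboundedness is stable. Regularization of integer problems is treated in [8] and by Emelichev et al. [4], who also give stability criteria and bounds on the radius of a given instance.

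Qualitative stability gives little protection against errors of a realistic size.

**Example 1.** Let $\mathbf X=\{0,1\}^n$ and $\mathbf c_1=-\mathbf c_2=(2^{-1},\dots,2^{-n})$. Every point is efficient and remains so under sufficiently small perturbations. If the last entry of $\mathbf c_2$ is replaced by zero, a change of only $2^{-n}$, half of the Pareto set is lost.

This leads to three questions:

- how large a stability radius can always be obtained by changing the data by at most $\delta$;
- whether this radius must decay exponentially with the number of criteria;
- whether perturbed cones achieve anything that random noise does not.

For one criterion, a radius of order $\delta/\mathrm{poly}(n)$ follows from the isolation lemma [6,10] and its counterparts in smoothed analysis [1]. Friedlander [5] gives recent estimates for Gaussian noise. For several criteria, smoothed analysis has mainly addressed the size of the Pareto set [2,9,12], and the exponents in its bounds grow with $L$.

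We show that stability behaves differently. For bounded integer problems, a radius proportional to $\delta^3$ is attainable for any number of criteria, with a loss polynomial in $n$, $L$ and the range of the variables. We also find the best exponent of $\delta$, in the sense of Definition 2, for 0–1 and compact mixed 0–1 problems with arbitrary $\mathbf D$:

| Number of criteria | 1 | 2 | 3 | $L\ge4$ |
|---|---|---|---|---|
| 0–1 problems (whole Pareto set) | 1 | 2 | 5/2 | 3 |
| Mixed 0–1 problems (efficient integer parts) | 1 | 2 | 3 | $L$ |

To our knowledge, neither a bound with exponent independent of $L$ nor the sharp exponents for $L\ge2$ were known.

Section 3 contains definitions and two tools. The regularizing perturbations are constructed in Section 4, and Section 5 shows that their exponents cannot be improved.

## 3. Preliminaries

A point $\mathbf x'$ *dominates* $\mathbf x$ if $\mathbf{Cx}'\ge\mathbf{Cx}$ and $\mathbf{Cx}'\ne\mathbf{Cx}$. A feasible point is *efficient* if no feasible point dominates it. The efficient points form the *Pareto set*.

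Problem (1) is an *integer problem of range* $\Delta$ if $\mathbf D\subseteq\{0,\dots,\Delta\}^n$, and a *0–1 problem* if $\Delta=1$. It is a *mixed 0–1 problem* if $\mathbf D$ is a compact subset of $\{0,1\}^k\times[0,1]^{n-k}$. The *integer part* $\bar{\mathbf x}$ of $\mathbf x$ consists of its integer variables. The set $\mathbf D$ is never perturbed. We allow $m=0$, in which case only the criteria are uncertain. Distances between data triples are measured in the norm $\|\cdot\|$.

**Definition 1.** The *stability radius* $\rho(P)$ is the supremum of the numbers $r\ge0$ such that all data at distance less than $r$ from $P$ give the same set of integer parts of efficient points as $P$. The problem is *ill-posed* if $\rho(P)=0$.

For integer problems this requires that no efficient point appears or disappears. Clearly, $\rho(P)$ is at most the distance from $P$ to any ill-posed data.

**Definition 2.** The *regularization exponent* $\kappa(L)$ is the infimum of the numbers $\kappa$ for which there is a constant $c=c(L,\kappa)$ with the following property. For every 0–1 problem $P$ with $L$ criteria and $\|\mathbf C\|\le1$, and every $\delta\in(0,1]$, some $P^*$ within distance $\delta$ of $P$ satisfies $\rho(P^*)\ge\delta^\kappa/(2n)^c$. The exponent $\kappa_{\rm mix}(L)$ is defined likewise for mixed 0–1 problems.

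The first lemma is our source of ill-posed problems.

**Lemma 1.** *Let $m=0$, and let $\mathbf x\ne\mathbf x'$ be points of $\mathbf D$. Suppose that no other point of $\mathbf D$ has the same integer part as $\mathbf x$, and that for all matrices near $\mathbf C$ only $\mathbf x'$ can dominate $\mathbf x$. If $\min\mathbf C(\mathbf x'-\mathbf x)=0$, then the problem is ill-posed.*

**Proof.** Use the matrix $\mathbf C+t\,\mathbf e(\mathbf x'-\mathbf x)^\top$. The point $\mathbf x$ is dominated for small $t>0$ and efficient for small $t<0$. □

The case $a=1$ of the next lemma is the isolation lemma [6,10]. Related higher-order estimates appear in [12].

**Lemma 2.** *Let $\mathbf F\subseteq\{0,\dots,\Delta\}^n$, let the row $\mathbf u$ be uniform on $\{1,\dots,Q\}^n$, and let $\mathbf F(\mathbf u)$ be the set of maximizers of $\mathbf{ux}$ on $\mathbf F$. For every integer $a\ge1$,*

$$\Pr\{|\mathbf F(\mathbf u)|>(\Delta+1)^{a-1}\}\le(n\Delta/Q)^a.$$

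*If $Q\ge8n\Delta^3$, the expected number of ordered pairs of distinct points of $\mathbf F(\mathbf u)$ is at most $1$.*

**Proof.** A set of affine dimension at most $a-1$ projects injectively onto at most $a-1$ coordinates. So, in the event considered, $\mathbf F(\mathbf u)$ has dimension at least $a$, and its projection onto some set $I$ of $a$ coordinates is full-dimensional.

Fix $I$ and the entries of $\mathbf u$ outside $I$. Put

$$f(\boldsymbol\xi)=\max\Big\{\sum_{i\notin I}u_ix_i:\ \mathbf x\in\mathbf F,\ \mathbf x_I=\boldsymbol\xi\Big\}.$$

The projection of $\mathbf F(\mathbf u)$ is the set of maximizers of $f(\boldsymbol\xi)+\mathbf u_I\boldsymbol\xi$. On its convex hull, the concave envelope of $f$ equals a constant minus $\mathbf u_I\boldsymbol\xi$. Full-dimensional hulls belonging to different $\mathbf u_I$ therefore have disjoint interiors. Each has volume at least $1/a!$ and lies in $[0,\Delta]^a$, so there are at most $a!\Delta^a$ of them. Summing over $I$ bounds the probability by $\binom na a!\Delta^a/Q^a\le(n\Delta/Q)^a$.

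The expected number of pairs is at most $\sum_{a\ge1}(\Delta+1)^{2a}(n\Delta/Q)^a\le\sum_{a\ge1}2^{-a}=1$. □

## 4. Properties of regularizing perturbations

Three perturbations are used in this section.

1. For integer problems, we round the data, enlarge the ordering cone, and make the remaining tied solutions incomparable (Section 4.1).
2. For three criteria, we use a stronger cone perturbation reduced modulo one (Section 4.2).
3. For mixed problems, we add one random vector to all criteria and subtract it from all constraints (Section 4.3).

None of these perturbations requires any knowledge of $\mathbf D$ beyond the type and range of the variables. Throughout, $0<\delta\le1$.

### 4.1. Integer problems

Let $L\ge2$, and put $R=n\Delta$, $\eta=\delta/2$ and $T=3R/\delta$. We first round to a grid, a standard device in the approximation of Pareto sets (cf. [11]):

$$\mathbf Z=\lfloor\mathbf C/\eta\rfloor,\qquad \mathbf A^*=\eta\lfloor\mathbf A/\eta\rfloor,\qquad \mathbf b^*=\eta\big(\lfloor\mathbf b/\eta\rfloor+\tfrac12\mathbf e\big).$$

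Then $\|\mathbf Z\|\le3/\delta$. The new feasible set $\mathbf X^*$ contains $\mathbf X$, because the variables are nonnegative integers. Every coordinate of $\mathbf A^*\mathbf x-\mathbf b^*$, for $\mathbf x\in\mathbf D$, has absolute value at least $\eta/2$.

The new criteria depend on an integer $Q\ge8n\Delta^3$, a number $\sigma\in(0,1]$ and a row $\mathbf w$ with $\|\mathbf w\|\le1$, which are specified later. Draw $\mathbf u$ uniformly from $\{1,\dots,Q\}^n$. Independently, draw an $L\times n$ matrix with independent entries uniform on $[0,1]$, and subtract from each entry the mean of its column. Call the result $\mathbf G$. Define

$$\mathbf C^*=\eta(\mathbf Z+\alpha\,\mathbf{eu}+\beta\,\mathbf{ew}+\gamma\mathbf G),\qquad \alpha=\frac1{4QR},\quad\beta=\frac{\alpha}{8R},\quad\gamma=\frac{\beta\sigma}{2R}.\tag{2}$$

The triple $P^*=(\mathbf C^*,\mathbf A^*,\mathbf b^*)$ is within distance $\delta$ of $P$. Every difference $\mathbf g$ of two points of $\mathbf D$ has $\|\mathbf g\|_1\le R$, and hence

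$$\alpha|\mathbf{ug}|\le\tfrac14,\qquad \beta|\mathbf{wg}|+\gamma\|\mathbf{Gg}\|\le\tfrac\alpha4,\qquad\gamma\|\mathbf{Gg}\|\le\tfrac{\beta\sigma}2.\tag{3}$$

For $\mathbf z\in\mathbb Z^L$, let $\mathbf F_{\mathbf z}=\{\mathbf x\in\mathbf X^*:\mathbf{Zx}\ge\mathbf z\}$. Let $\boldsymbol\Sigma$ consist of those $\mathbf z$ with $\|\mathbf z\|\le T$ for which $\mathbf F_{\mathbf z}\neq\emptyset$ but no $\mathbf x\in\mathbf X^*$ has $\mathbf{Zx}>\mathbf z$. Two points of $\boldsymbol\Sigma$ cannot differ by a positive multiple of $\mathbf e$. A point of $\boldsymbol\Sigma$ is thus determined by the differences $z_j-z_L$, which gives

$$|\boldsymbol\Sigma|\le(4T+1)^d\le(5T)^d.\tag{4}$$

Call a pair $(\mathbf x,\mathbf x')$ of distinct points *critical* if $\mathbf{Zx}\in\boldsymbol\Sigma$ and both points lie in $\mathbf F_{\mathbf{Zx}}(\mathbf u)$. Its difference $\mathbf g=\mathbf x'-\mathbf x$ satisfies $\mathbf{ug}=0$ and $\min\mathbf{Zg}=0$. By (3),

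$$\eta^{-1}\min\mathbf C^*\mathbf g=\beta\,\mathbf{wg}+\gamma\min\{(\mathbf{Gg})_j:(\mathbf{Zg})_j=0\}.\tag{5}$$

For $0<\theta\le1$, call the pair *$\theta$-separated* if $|\min\mathbf C^*\mathbf g|\ge\eta\gamma\theta$. By (3) and (5), this holds whenever $|\mathbf{wg}|\ge\sigma$.

The next lemma shows that only critical pairs need attention.

**Lemma 3.** *If every critical pair is $\theta$-separated, then*

$$\rho(P^*)\ge\frac{\eta\gamma\theta}{R}=\frac{\delta\sigma\theta}{128\,QR^4}.$$

**Proof.** A perturbation of size less than $\eta\gamma\theta/R$ changes each constraint by less than $\eta/2$, so it preserves $\mathbf X^*$. It changes each coordinate of $\mathbf C^*\mathbf g$ by less than $\eta\gamma\theta\le\eta\alpha/2$. Fix $\mathbf x\in\mathbf X^*$.

Suppose that $\mathbf{Zx}\notin\boldsymbol\Sigma$ or $\mathbf x\notin\mathbf F_{\mathbf{Zx}}(\mathbf u)$. Then some feasible $\mathbf x+\mathbf g$ satisfies either $\mathbf{Zg}\ge\mathbf e$, or $\mathbf{Zg}\ge\mathbf0$ and $\mathbf{ug}\ge1$. By (3), $\min\mathbf C^*\mathbf g\ge\eta\alpha/2$. So $\mathbf x$ is dominated under every perturbation considered.

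Otherwise, take any other feasible point $\mathbf x+\mathbf g$. If the pair is not critical, then either $\min\mathbf{Zg}\le-1$, or $\min\mathbf{Zg}=0$ and $\mathbf{ug}\le-1$. In both cases $\min\mathbf C^*\mathbf g\le-\eta\alpha/2$. If the pair is critical, it is $\theta$-separated. Thus $\min\mathbf C^*\mathbf g$ always keeps its strict sign under perturbation, and this sign decides whether $\mathbf x+\mathbf g$ dominates $\mathbf x$. □

Call a critical pair *tied* if $\mathbf{Zg}=\mathbf0$. The number of tied pairs may be exponential in $L$. However, the coordinates of $\mathbf{Gg}$ sum to zero, so $\mathbf{Gg}$ can be nearly nonnegative only if it lies in a small $d$-dimensional simplex. The two effects cancel.

**Lemma 4.** *The probability that some tied pair has $\min\mathbf{Gg}>-\theta$ is at most $(75T\theta)^d$.*

**Proof.** By (4) and Lemma 2, the expected number of tied pairs is at most $(5T)^d$. These pairs do not depend on $\mathbf G$.

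Fix an integer vector $\mathbf g$ with $a=|g_i|\ge1$ for some $i$, and condition on all columns of the uniform matrix except the $i$th. Then $\mathbf{Gg}=\mathbf v-t\mathbf e$, where $\mathbf v$ is uniform on a cube of side $a$ and $t$ is the mean of its coordinates. In the coordinates $\xi_j=v_j-t$, $j\le d$, and $t$, the volume element is $L\,d\boldsymbol\xi\,dt$.

The inequality $\min\mathbf{Gg}>-\theta$ confines $\boldsymbol\xi$ to a simplex of volume $(L\theta)^d/d!$, while $t$ lies in an interval of length $a$. Its probability is therefore at most

$$\frac{La(L\theta)^d}{d!\,a^L}\le L\exp(L)\,\theta^d\le(15\theta)^d,$$

where we used $L\le2^d$ and $L\le2d$. A union bound completes the proof. □

**Theorem 1.** *Let $P$ be an integer problem of range $\Delta$ with $L\ge2$ and $\|\mathbf C\|\le1$. In (2), take $Q=8n\Delta^3$, $\sigma=\delta/(3L)$ and $\mathbf w=\sigma\,\mathbf e^\top\mathbf Z$. Then $P^*$ is within distance $\delta$ of $P$ and, for every $p\in(0,1)$, with probability at least $1-p$,*

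$$\rho(P^*)\ge\frac{p\,\delta^3}{10^6\,L\,n^6\Delta^8}.$$

**Proof.** Put $\theta=p/(75T)$. A critical pair that is not tied has $\mathbf{wg}\ge\sigma$, so it is $\theta$-separated. A tied pair has $\mathbf{wg}=0$. By (5) and Lemma 4, all tied pairs are $\theta$-separated with probability at least $1-p^d$. Lemma 3 then gives the radius $p\delta^3/(691200\,Ln^6\Delta^8)$. □

**Remark 1.** The term $\beta\,\mathbf{ew}$ is the basic cone perturbation of [7], with equal weights and $\tau<0$, applied to the rounded criteria. It settles all critical pairs that are not tied, however many there are. The whole construction takes $O((L+m)n)$ arithmetic operations and random draws.

**Remark 2.** The regularized Pareto set approximately solves the original problem. Its points violate the original constraints by at most $\delta(R+1)$, and no point of $\mathbf X$ exceeds one of them by more than $\delta R$ in every criterion. For each $\mathbf x\in\mathbf X$, it contains a point $\mathbf x^*$ with $\mathbf{Cx}^*\ge\mathbf{Cx}-\delta R\,\mathbf e$. These facts follow from $\mathbf X\subseteq\mathbf X^*$ and $\|P^*-P\|\le\delta$.

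### 4.2. Three criteria

The factor $\sigma$ in Theorem 1 is of order $\delta$, because $\mathbf w$ must remain bounded. Reduction modulo one permits a larger $\sigma$, at the cost of losing control of critical pairs whose criteria values are far apart. For three criteria there are few such pairs.

**Theorem 2.** *For every integer $r\ge3$ there is $c_r>0$ such that every 0–1 problem with $L=3$ and $\|\mathbf C\|\le1$ is within distance $\delta$ of a problem $P^*$ with*

$$\rho(P^*)\ge c_r\,\delta^{5/2+6/r}/n^{10}.$$

**Proof.** In (2), take $Q=2^rn$ and $\sigma=1/(4\sqrt T)$. Draw $\zeta$ uniformly from $[\sigma,2\sigma]$, independently of $\mathbf u$ and $\mathbf G$. Let $\mathbf w$ be the row of fractional parts of $\zeta\,\mathbf e^\top\mathbf Z$. Put

$$Y=(108T^3)^{1/r},\qquad\theta=\frac1{2500\,TQY^2}.$$

Define the *length* of a critical pair as $\ell=\mathbf e^\top\mathbf{Zg}$. Then $\mathbf{wg}\equiv\zeta\ell\pmod1$.

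If $\ell=0$, the pair is tied and $\mathbf{wg}$ is an integer. So either $|\mathbf{wg}|\ge\sigma$ or $\mathbf{wg}=0$. By Lemma 4, all these pairs are $\theta$-separated except with probability $(75T\theta)^2<1/4$. If $1\le\ell\le\sqrt T$, then $\sigma\le\zeta\ell\le1/2$. Hence $|\mathbf{wg}|\ge\sigma$, and the pair is $\theta$-separated.

Call the remaining critical pairs *long*. To count them, apply Lemma 2 with $a=\lfloor\log Y\rfloor+1$. Except with probability $27T^3Y^{-r}=1/4$,

$$|\mathbf F_{\mathbf z}(\mathbf u)|\le Y\quad\text{for all }\mathbf z\in\mathbb Z^3\text{ with }\|\mathbf z\|\le T.\tag{6}$$

Assume (6). A long pair has $(\mathbf{Zg})_i>\sqrt T/3$ for some $i$. The integer points $\mathbf{Zx}+t\mathbf e_i$, $0\le t\le(\mathbf{Zg})_i$, all belong to $\boldsymbol\Sigma$. Thus $\mathbf{Zx}$ lies on an axis-parallel line containing more than $\sqrt T/3$ points of $\boldsymbol\Sigma$. By (4), there are at most $225T^{3/2}$ such lines.

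Fix one line and one of the at most $2Qn$ values of $\mathbf{ux}$. Among the critical pairs with this line and this value, let $\mathbf z$ be the lowest $\mathbf{Zx}$. Both members of each of these pairs lie in $\mathbf F_{\mathbf z}(\mathbf u)$, so there are at most $Y^2$ of them. Altogether there are at most $450\,T^{3/2}QnY^2$ long pairs.

Now fix $\mathbf u$, $\mathbf G$ and a long pair. By (5), it fails to be $\theta$-separated only if $\zeta\ell$ lies, modulo one, in a prescribed interval of length $2\gamma\theta/\beta=\sigma\theta/n$. The variable $\zeta\ell$ is uniform on an interval of length at least $1/4$, so its density modulo one is at most $5$. Some long pair therefore fails with probability at most

$$450\,T^{3/2}QnY^2\cdot5\sigma\theta/n<1/4.$$

With probability at least $1/4$, all critical pairs are $\theta$-separated. Substituting $Q$, $\sigma$, $\theta$ and $T=3n/\delta$ in Lemma 3 gives the result. □

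### 4.3. Mixed problems

With continuous variables, rounding the data no longer places the criteria values on a grid. We use a volume argument instead. Translation of optimality regions is also used, for one criterion, in [5].

**Theorem 3.** *Let $P$ be a mixed 0–1 problem with $L\ge1$ and $\|\mathbf C\|\le1$. Draw $\boldsymbol\omega=(u_0,u_1,\dots,u_k)$ uniformly from $\boldsymbol\Omega=[0,\delta]^{k+1}$, and put*

$$\mathbf u=(u_1,\dots,u_k,0,\dots,0),\qquad P^*=(\mathbf C+\mathbf{eu},\ \mathbf A-\mathbf{eu},\ \mathbf b+u_0\mathbf e).$$

*Then $\Pr\{\rho(P^*)<r\}\le4r(60n^2/\delta)^L$ for every $r>0$.*

**Proof.** Write $P^*=(\mathbf C^*,\mathbf A^*,\mathbf b^*)$ and $s(\mathbf x)=\min(\mathbf b^*-\mathbf A^*\mathbf x)$. For each integer part $\mathbf v$ occurring in $\mathbf D$, define

$$\mu_{\mathbf v}=\max_{\bar{\mathbf x}=\mathbf v}\ \min\Big\{s(\mathbf x),\ \min_{\bar{\mathbf x}'\ne\mathbf v}\max\big\{-s(\mathbf x'),\ \max_j\mathbf c_j^*(\mathbf x-\mathbf x')\big\}\Big\},$$

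where $\mathbf x$ and $\mathbf x'$ range over $\mathbf D$.

If $\mathbf v$ is the integer part of an efficient point, then $\mu_{\mathbf v}\ge0$. Conversely, let $\mu_{\mathbf v}>0$, and let $\mathbf x$ attain the maximum. By compactness, some efficient point is at least as good as $\mathbf x$ in all criteria, and its integer part must be $\mathbf v$. A data error of size less than $r$ changes $\mu_{\mathbf v}$ by at most $2nr$. Hence $\rho(P^*)\ge r$ unless $\boldsymbol\omega$ belongs to one of the sets

$$\mathbf U_{\mathbf v}=\{\boldsymbol\omega\in\boldsymbol\Omega:|\mu_{\mathbf v}(\boldsymbol\omega)|\le2nr\}.$$

Put $\varepsilon=\delta/(12n)$. We may assume $2nr<\varepsilon$, since otherwise the asserted bound exceeds one.

For any $\boldsymbol\omega\in\mathbb R^{k+1}$, at most $(5n/\varepsilon)^d$ integer parts have $\mu_{\mathbf v}>\varepsilon$. Indeed, the maximizers for two such parts are feasible, and each exceeds the other by more than $\varepsilon$ in some criterion. Their vectors $(\mathbf c_j\mathbf x-\mathbf c_L\mathbf x)_{j\le d}\in[-2n,2n]^d$ are therefore more than $\varepsilon$ apart. For $d=0$ there cannot be two such parts.

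Let $\mathbf t_{\mathbf v}=(1-2\|\mathbf v\|_1,\ 4\mathbf v-2\mathbf e)$. Adding $\lambda\mathbf t_{\mathbf v}$ to $\boldsymbol\omega$ adds $\lambda(1-2\|\bar{\mathbf x}-\mathbf v\|_1)$ to $u_0+\mathbf{ux}$. Consequently

$$\mu_{\mathbf v}(\boldsymbol\omega+\lambda\mathbf t_{\mathbf v})\ge\mu_{\mathbf v}(\boldsymbol\omega)+\lambda\qquad(\lambda\ge0).\tag{7}$$

For $2\varepsilon\le\lambda\le3\varepsilon$, all the translates $\mathbf U_{\mathbf v}+\lambda\mathbf t_{\mathbf v}$ lie in one box $\boldsymbol\Omega'$ of volume

$$(\delta+6n\varepsilon)(\delta+12\varepsilon)^k\le5\operatorname{vol}\boldsymbol\Omega.$$

By (7), $\mu_{\mathbf v}>\varepsilon$ on these translates, and a given point belongs to $\mathbf U_{\mathbf v}+\lambda\mathbf t_{\mathbf v}$ only for a set of $\lambda$ of measure at most $4nr$. Integration over $\lambda$ gives

$$\varepsilon\operatorname{vol}\mathbf U_{\mathbf v}\le4nr\operatorname{vol}\{\boldsymbol\omega\in\boldsymbol\Omega':\mu_{\mathbf v}>\varepsilon\}.$$

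Summing over $\mathbf v$ bounds the probability by $(20nr/\varepsilon)(5n/\varepsilon)^d=4r(60n^2/\delta)^L$. □

## 5. Limits of regularization

We now construct problems for which every perturbation of size $\delta$ leaves a small stability radius. This includes perturbations chosen with full knowledge of $\mathbf D$. All examples have $m=0$.

### 5.1. Pure 0–1 problems

The following lemma is a variant of the soft-covering argument of information theory, which goes back to Wyner [13]. The standard facts about entropy used below are listed in Appendix A.

**Lemma 5.** *Let $\nu_0,\dots,\nu_{B-1}$ be finitely supported probability distributions on $\mathbb Z$ with average $\nu$, and let $g_1,\dots,g_N\in\mathbb Z$. Choose $r_1,\dots,r_N$ independently and uniformly from $\{0,\dots,B-1\}$, and put $\mu(v)=N^{-1}\sum_i\nu_{r_i}(v-g_i)$. Then*

$$\mathbb E\,H(\mu)\ge H(\nu)-\log(1+B/N).$$

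**Proof.** Choose $i$ uniformly, and then draw $V$ from $\nu_{r_i}$. Given $i$ alone, $V$ has distribution $\nu$. By Jensen's inequality,

$$H(\nu)-\mathbb E\,H(\mu)=\mathbb E\log\frac{\mu(V+g_i)}{\nu(V)}\le\log\mathbb E\,\frac{\mu(V+g_i)}{\nu(V)}.$$

The $i$th term of $\mu$ contributes at most $B/N$ to the last expectation, since $\nu_r\le B\nu$. For $i'\ne i$, the index $r_{i'}$ is independent of $V$. Its term contributes at most $N^{-1}\sum_v\nu(v+g_i-g_{i'})=1/N$. □

**Theorem 4.** *Let $\kappa=2$ if $L=2$, $\kappa=5/2$ if $L=3$, and $\kappa=3$ if $L\ge4$. Fix $L$ and $\varepsilon>0$. For arbitrarily small $\delta$ there is a 0–1 problem with $L$ criteria, $\|\mathbf C\|\le1$ and $n=O(\log(1/\delta))$ such that every problem within distance $\delta$ has stability radius at most $\delta^{\kappa-\varepsilon}$.*

**Proof.** The feasible set will be a union of many random *tests*, each able to expose a tie. A perturbation that is likely to pass them all must give one criterion more distinct values than a grid of prescribed mesh allows.

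*Step 1: the criteria.* Fix an even integer $h\ge6$, and put

$$\ell=0\ \ (d=1),\qquad\ell=h/2-2\ \ (d=2),\qquad\ell=h-3\ \ (d\ge3).$$

Let $\Lambda$ be the least power of two greater than $d\ell$, and let $B$ be a large power of two. Constants below depend only on $L$ and $h$. Put $U_s=(2B)^s$ for $s\ge0$, and $U_{-1}=0$.

A point is a triple $\mathbf x=(\mathbf p,\mathbf q,\mathbf y)$. Here $\mathbf p,\mathbf q\in\{0,\dots,\Lambda U_h-1\}^L$ are written in binary, and $\mathbf y$ consists of $dh\log B$ further bits. Thus $n=O(\log B)$. Call $\mathbf p+\mathbf q$ the *position* of $\mathbf x$, and set

$$\mathbf{Cx}=\frac{\mathbf p+\mathbf q}{\Lambda U_h},\qquad\delta=\frac1{3n\Lambda U_h}.$$

For every matrix within $2\delta$ of $\mathbf C$, a strictly larger coordinate of the position gives a strictly larger value of the corresponding criterion.

Put $M=B^{h+\ell-2}$ and $J=\lfloor(M-1)/(2n)\rfloor$. A *grid matrix* is a matrix $\mathbf C+(\delta/J)\mathbf E$, where $\mathbf E$ is integral and $\|\mathbf E\|\le J$. Each row $\mathbf E_j$ takes at most $M$ values on $\{0,1\}^n$, and there are $\exp(O(\log^2B))$ grid matrices. We shall choose $\mathbf D$ so that all grid matrices give ill-posed problems.

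*Step 2: the tests.* A *pair test* consists of the points $(\mathbf0,\mathbf0,\mathbf y)$ and $(\mathbf0,\mathbf0,\mathbf y')$, with independent uniform $\mathbf y,\mathbf y'$. It *detects* $\mathbf E$ if the points are distinct and each of $\mathbf E_1,\dots,\mathbf E_d$ takes the same value at both.

For $d\ge2$ we need further tests. Fix $j\le d$ and put $\mathbf f=\mathbf e-\mathbf e_j$. Choose a set $\boldsymbol\Xi$ of $N\ge B^{d-1}/d$ vectors in $\{0,\dots,B-1\}^L$ that have $j$th coordinate zero and a common coordinate sum. Define random sets by $\mathbf S_0=\{(\mathbf0,\mathbf0)\}$ and

$$\mathbf S_{s+1}=\{(\mathbf p+U_s\boldsymbol\xi,\ \mathbf q+U_{s-1}r_{s,\boldsymbol\xi}\,\mathbf f):(\mathbf p,\mathbf q)\in\mathbf S_s,\ \boldsymbol\xi\in\boldsymbol\Xi\},\tag{8}$$

where the $r_{s,\boldsymbol\xi}$ are independent and uniform on $\{0,\dots,B-1\}$.

In base $2B$, the vectors $\mathbf p$ occurring in $\mathbf S_s$ use only the places below $s$, and the vectors $\mathbf q$ only those below $s-1$. All digits are less than $B$, so no carries occur in $\mathbf p+\mathbf q$. By induction, $\mathbf S_s$ has $N^s$ elements with pairwise incomparable positions. Indeed, elements with different $\boldsymbol\xi$ have incomparable leading digits, and those with the same $\boldsymbol\xi$ form a translate of the preceding set.

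For $\mathbf a=(\mathbf p,\mathbf q)\in\mathbf S_s$ and $0\le r,t<B$, write

$$\mathbf x_s(\mathbf a,r,t,\mathbf y)=(\mathbf p,\ \mathbf q+(U_{s-1}r+U_st)\mathbf f,\ \mathbf y).$$

A *$(j,s)$-test*, where $0\le s<\ell$, is generated as follows. Draw $\mathbf S_s$, and make all further choices uniformly and independently. The test contains one *upper point* $\mathbf x_s(\mathbf a,r,t,\mathbf y)$. Draw two further digits $r',t'$. If $t'<t$, the test also contains a *lower point* $\mathbf x_s(\mathbf a',r',t',\mathbf y_{\mathbf a'})$ for every $\mathbf a'\in\mathbf S_s$. The test *detects* $\mathbf E$ if $\mathbf E_j$ takes the same value at the upper point and at some lower point.

The positions of the lower points are pairwise incomparable. The position of the upper point equals theirs in coordinate $j$ and exceeds theirs in every other coordinate. All positions lie in $[0,U_{s+1})^L$.

*Step 3: the feasible set.* For each $(j,s)$, take independent tests and translate their $\mathbf p$-parts by distinct vectors $U_{s+1}\mathbf v$. The integer vectors $\mathbf v\in[0,U_{h-s-1})^L$ are chosen with a common coordinate sum. This accommodates at least $B^{d(h-s-1)}/L$ tests in $[0,U_h)^L$. In the same way, form a family of at least $B^{dh}/L$ independent pair tests.

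Number these $d\ell+1$ families from zero, and translate the $\mathbf p$-parts in family $i$ by $U_h(i,\Lambda-1-i,0,\dots,0)$. Let $\mathbf D$ be the union of all the tests.

Points of different tests have incomparable positions. The translations use only bits that were zero, so they preserve differences within each test. By Lemma 1, a grid matrix gives an ill-posed problem as soon as one test detects its matrix $\mathbf E$.

*Step 4: every $\mathbf E$ is likely to be detected.* Fix $\mathbf E$. We claim that, in some family, the expected number of detecting tests is at least $cB$, where $c>0$ is a constant.

Suppose first that $\mathbf E_j(\mathbf0,\mathbf0,\mathbf y)$, for uniform $\mathbf y$, has entropy less than $(h-1)\log B$ for every $j\le d$. By Appendix A, a pair test detects $\mathbf E$ with probability at least $B^{-d(h-1)}-B^{-dh}$. The claim follows.

Otherwise, fix $j\le d$ for which this entropy is at least $(h-1)\log B$. If $d=1$, this exceeds $\log M$, which is impossible. So $d\ge2$. With uniform $\mathbf a\in\mathbf S_s$, $r$, $t$ and $\mathbf y$, put

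$$V_s=\mathbf E_j\mathbf x_s(\mathbf a,r,0,\mathbf y),\qquad W_s=\mathbf E_j\mathbf x_s(\mathbf a,r,t,\mathbf y)=V_s+\phi_s(t),$$

where $\phi_s(t)=\mathbf E_j(\mathbf0,U_st\mathbf f,\mathbf0)$. The last equality holds because different digits occupy different bits.

Given $\mathbf S_s$, call a digit $t'$ *plausible* for a value $w$ if

$$\Pr\{V_s=w-\phi_s(t')\mid\mathbf S_s\}\ge1/(BM).$$

Since $V_s$ takes at most $M$ values, the true digit $t$ is plausible for $W_s$ with probability at least $1-1/B$. Let $\pi_s$ be the probability that some $t'<t$ is plausible for $W_s$.

Assume that $\pi_s<1/B$ for all $s<\ell$. Then the smallest plausible digit recovers $t$ from $(W_s,\mathbf S_s)$ with error probability at most $2/B$. Fano's inequality gives

$$H(W_s\mid\mathbf S_s)=H(V_s\mid\mathbf S_s)+\log B-H(t\mid W_s,\mathbf S_s)\ge H(V_s\mid\mathbf S_s)+\log B-2.$$

Next, fix $\mathbf S_s$, and let $\nu_r$ be the distribution of $W_s$ given $r$. By (8), the distribution of $V_{s+1}$ given $\mathbf S_{s+1}$ is the average, over $\boldsymbol\xi\in\boldsymbol\Xi$, of the distributions $\nu_{r_{s,\boldsymbol\xi}}$ shifted by $\mathbf E_j(U_s\boldsymbol\xi,\mathbf0,\mathbf0)$. Since $B/N\le d$, Lemma 5 yields

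$$H(V_{s+1}\mid\mathbf S_{s+1})\ge H(W_s\mid\mathbf S_s)-\log(1+d).$$

Starting from $H(V_0)\ge(h-1)\log B$, we obtain

$$H(V_\ell\mid\mathbf S_\ell)\ge(h+\ell-1)\log B-O(1)>\log M$$

for large $B$, a contradiction.

Hence $\pi_s\ge1/B$ for some $s<\ell$. In a $(j,s)$-test, condition on $\mathbf S_s$ and on an upper point that admits a smaller plausible digit. With probability at least $B^{-2}$, the chosen $t'$ is such a digit and $r'$ maximizes the conditional probability of the required value. The probabilities that the individual lower points match the upper point then sum to at least $N^s/(BM)$. These events are independent, so the test detects $\mathbf E$ with overall probability at least

$$\tfrac12B^{-3}\min\{1,\ N^s/(BM)\}.$$

Multiplying by the number of tests and using $s\le\ell-1$, we obtain at least

$$c\min\{B^{d(h-\ell)-3},\ B^{(d-1)h-d-2\ell-1}\}.$$

By the choice of $\ell$, both exponents are at least one. This proves the claim.

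*Step 5: conclusion.* The tests are independent, so a fixed $\mathbf E$ escapes detection with probability at most $\exp(-cB)$. For large $B$, a union bound provides a set $\mathbf D$ for which all grid matrices give ill-posed problems.

Every matrix within $\delta$ of $\mathbf C$ is within $\delta/J$ of a grid matrix. Since $\delta=B^{-h+o(1)}$, its stability radius is at most

$$\delta/J=\delta^{\,2+(\ell-2)/h+o(1)}\qquad(B\to\infty).$$

As $h\to\infty$, the number $2+(\ell-2)/h$ tends to $\kappa$. □

### 5.2. Mixed problems

A single continuous variable, tied to the binary variables through $\mathbf D$, makes the exponent in Theorem 3 optimal.

**Theorem 5.** *Fix $L\ge2$. For arbitrarily small $\delta$ there is a mixed 0–1 problem with $L$ criteria, $\|\mathbf C\|\le1$, one continuous variable and $n=O(\log(1/\delta))$ such that every problem within distance $\delta$ has stability radius at most $7(5n)^d\delta^L$.*

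**Proof.** Let $B$ be a large power of two, and write $\boldsymbol\xi\in\{0,\dots,B-1\}^d$ in binary. Add a binary variable $x_0$ and a continuous variable $y$. Let $y_{\boldsymbol\xi}$ enumerate the $B^d$ equally spaced points of $[0,1]$, and let $\mathbf D$ consist of all points $(\boldsymbol\xi,0,0)$ and $(\boldsymbol\xi,1,y_{\boldsymbol\xi})$. Put $\delta=1/(5nB)$ and

$$\mathbf{Cx}=B^{-1}\Big(\xi_1,\dots,\xi_d,-\sum_i\xi_i\Big)^\top+(6y-3x_0)\delta\,\mathbf e.\tag{9}$$

Under any matrix within $2\delta$ of $\mathbf C$, points with different $\boldsymbol\xi$ are incomparable, because $6\delta+2n\delta<1/B$.

Let $\|\mathbf C'-\mathbf C\|\le\delta$. The function $\psi(y)=\min\mathbf C'(\mathbf0,1,y)$ is $7\delta$-Lipschitz and satisfies $\psi(0)<0<\psi(1)$. Hence $|\psi(y_{\boldsymbol\xi})|\le7\delta/B^d$ for some $\boldsymbol\xi$. Subtracting $\psi(y_{\boldsymbol\xi})\mathbf e$ from the column of $x_0$ gives an ill-posed problem, by Lemma 1. □

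### 5.3. Regularization exponents

The preceding bounds determine both exponents.

**Theorem 6.** *We have $\kappa(1)=1$, $\kappa(2)=2$, $\kappa(3)=5/2$, and $\kappa(L)=3$ for $L\ge4$. Moreover, $\kappa_{\rm mix}(L)=L$ for every $L\ge1$.*

**Proof.** Theorem 3 gives $\kappa(L)\le\kappa_{\rm mix}(L)\le L$. Theorems 1 and 2 give $\kappa(L)\le3$ and $\kappa(3)\le5/2$. For $L\ge2$, the reverse inequalities follow from Theorems 4 and 5, in which every fixed power of $n$ is $\delta^{-o(1)}$. For $L=1$, take $\mathbf D=\{0,1\}$ and $\mathbf C=0$. This problem is ill-posed, so all problems within distance $\delta$ have radius at most $\delta$. □

The last example shows that independent uniform noise does not attain these exponents for 0–1 problems with $L\ge3$.

**Example 2.** Fix $L\ge2$, and let $k$ be large. Take $k^3$ disjoint blocks of binary variables $(x_0,\mathbf y)\in\{0,1\}^{k+1}$. Let $B$ be the least power of two with $B^d\ge k^32^k$, and use the variables $\boldsymbol\xi$ and the first term of (9). Give each $x_0$ the column $(\mathbf e-\mathbf e_1)/(2B)$, and give the variables $\mathbf y$ zero columns. Put $\delta=1/(5nB)$.

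To each block and each $\mathbf y\in\{0,1\}^k$ assign its own $\boldsymbol\xi$ and two feasible points with this $\boldsymbol\xi$. In one point all blocks vanish. In the other, the given block equals $(1,\mathbf y)$ and the rest vanish. Different pairs are incomparable for all matrices within $2\delta$ of $\mathbf C$.

Add independent noise, uniform on $[-\delta,\delta]$, to all entries of $\mathbf C$. Within a pair, the second point is strictly better in criteria $2,\dots,L$. The difference in the first criterion is $a_0+\mathbf{ay}$, where $(a_0,\mathbf a)$ is the noise of the block in that criterion. Let $N$ count the vectors $\mathbf y$ with $|a_0+\mathbf{ay}|\le2^{-k}\delta$.

Each of these sums has a symmetric unimodal density, bounded by $1/(2\delta)$ and supported in $[-(k+1)\delta,(k+1)\delta]$. Any two have joint density at most $(2\delta)^{-2}$. Thus $\mathbb EN\ge1/(k+1)$ and $\mathbb EN^2\le2$, so $\Pr\{N>0\}\ge1/(2(k+1)^2)$. With probability tending to one, some block has $N>0$. By Lemma 1, the stability radius is then at most

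$$2^{-k}\delta=\delta^L(\log(1/\delta))^{O(1)}.$$

## 6. Conclusions

Every bounded integer multi-criteria problem with normalized criteria lies within $\delta$ of a problem whose whole Pareto set has stability radius of order $\delta^3$, up to factors polynomial in the number of variables, their range and the number of criteria. The perturbed ordering cone is central to the construction, since it removes the need for a union bound over weakly dominated solutions. For 0–1 problems the exponent $3$ is optimal from four criteria onward, and the exponents for fewer criteria are $1$, $2$ and $5/2$. With a continuous variable, the best exponent is $L$, and a random rank-one perturbation attains it.

The powers of $n$ have not been optimized, and the lower bounds use the freedom to choose $\mathbf D$. For mixed problems the results concern the efficient integer parts. They do not estimate the displacement of the continuous variables.

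## Appendix A

The following facts about random variables with finitely many values are used in the proof of Theorem 4; see [3, Chapter 2].

**Theorem A.1.** *If $V$ takes at most $M$ values, then $H(V\mid W)\le H(V)\le\log M$. Also, $H(V,W)=H(W)+H(V\mid W)\le H(V)+H(W)$.*

**Theorem A.2.** *If $V$ and $V'$ are independent and identically distributed, then $\Pr\{V=V'\}\ge2^{-H(V)}$.*

**Theorem A.3** (Fano's inequality). *If $t$ takes at most $B$ values and some function of $W$ equals $t$ with probability at least $1-p$, then $H(t\mid W)\le1+p\log B$.*

## References

[1] R. Beier, B. Vöcking, Typical properties of winners and losers in discrete optimization, SIAM J. Comput. 35 (2006) 855–881.

[2] T. Brunsch, H. Röglin, Improved smoothed analysis of multiobjective optimization, J. ACM 62 (2015), Article 4.

[3] T.M. Cover, J.A. Thomas, Elements of Information Theory, second ed., Wiley, Hoboken, 2006.

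[4] V.A. Emelichev, E. Girlich, Yu.V. Nikulin, D.P. Podkopaev, Stability and regularization of vector problems of integer linear programming, Optimization 51 (2002) 645–676.

[5] M.P. Friedlander, Smoothed analysis of stability radii over 0/1 polytopes, arXiv:2611.01584, 2026.

[6] A.R. Klivans, D.A. Spielman, Randomness efficient identity testing of multivariate polynomials, in: Proc. 33rd ACM Symposium on Theory of Computing, 2001, pp. 216–223.

[7] L. Kozeratska, J.F. Forbes, R.G. Goebel, J.V. Kresta, Perturbed cones for analysis of uncertain multi-criteria optimization problems, Linear Algebra Appl. 378 (2004) 203–229.

[8] L.N. Kozeratskaya, T.T. Lebedeva, I.V. Sergienko, Regularization of integer vector optimization problems, Cybernet. Syst. Anal. 29 (1993) 455–458.

[9] A. Moitra, R. O'Donnell, Pareto optimal solutions for smoothed analysts, SIAM J. Comput. 41 (2012) 1266–1284.

[10] K. Mulmuley, U.V. Vazirani, V.V. Vazirani, Matching is as easy as matrix inversion, Combinatorica 7 (1987) 105–113.

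[11] C.H. Papadimitriou, M. Yannakakis, On the approximability of trade-offs and optimal access of Web sources, in: Proc. 41st IEEE Symposium on Foundations of Computer Science, 2000, pp. 86–92.

[12] H. Röglin, S.-H. Teng, Smoothed analysis of multiobjective optimization, in: Proc. 50th IEEE Symposium on Foundations of Computer Science, 2009, pp. 681–690.

[13] A.D. Wyner, The common information of two dependent random variables, IEEE Trans. Inform. Theory 21 (1975) 163–179.
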